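\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tQ}{\widetilde{\mathcal{Q}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the Convergence of Ritz Pairs from Randomly Enlarged Subspaces
for Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rayleigh--Ritz method preserves the symmetry and definiteness of a
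quadratic eigenvalue problem (QEP). However, as the angle $\theta$ between
the desired eigenvector and the subspace tends to zero, its Ritz values can
converge very slowly and its Ritz vectors need not converge at all. The known
randomized remedy gives up the structure. We show that the method can be kept
unchanged if the subspace is enlarged. For a regular QEP of order $n$ and a
subspace of dimension $m\le n/4$, we add $m$ random vectors. They are built
from $O(m)$ products with the coefficient matrices and their adjoints, without
any information on the eigenvalues. We prove that, with probability at least
$1-\delta$, a simple eigenpair is then approximated by a Ritz pair with error
$O(\theta)$, once $\theta$ is below a threshold. The error constant and the
reciprocal of the threshold are polynomial in $m$, $1/\delta$ and the condition
number of the eigenpair. They do not depend on $n$, and nothing is assumed
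about the projected problem. For a real symmetric QEP and a real subspace, the
added vectors can be real and the Ritz value has error $O(\theta^2)$. We also
treat multiple and defective eigenvalues, and show that, with a further
polynomial factor, one enlargement serves all eigenvalues that meet the
threshold at once. An example shows that fewer than $m$ added vectors, however
chosen, cannot always keep a simple eigenvalue simple.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with computing some eigenpairs of the quadratic eigenvalue
problem (QEP)
\begin{equation}\label{eq:qep}
\cQ(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0,\qquad x\ne0,
\end{equation}
with large matrices $M,D,K\in\mathbb C^{n\times n}$. We assume only that the
problem is regular, that is, $\det\cQ(z)\not\equiv0$. In particular $M$ may be
singular, and linear eigenvalue problems are included. For the theory and
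applications of QEPs we refer to \cite{GLR,TM}.

Let $\cV$ be an $m$-dimensional subspace with orthonormal basis $V$. A Ritz
pair with respect to $\cV$ consists of a scalar $\mu$ and a unit vector
$\tilde x\in\cV$ such that $\cQ(\mu)\tilde x\perp\cV$. The Rayleigh--Ritz method
finds these pairs from the small QEP with coefficients $V^HMV$, $V^HDV$ and
$V^HKV$. It is the extraction step of the second-order Arnoldi method
\cite{BaiSu}, the Jacobi--Davidson method \cite{SBFV} and the nonlinear Arnoldi
method \cite{Voss}. Its great merit is that Hermitian, skew-Hermitian and
definite coefficients remain so after projection. For instance, a damped system
with positive definite $M$, $D$ and $K$ is replaced by a smaller system of the
same kind, whose eigenvalues again lie in the left half plane.

The convergence theory is much less satisfactory. Let $\theta$ be the angle
between $\cV$ and the eigenvector of a simple eigenvalue $\lambda$. Huang, Jia
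and Lin \cite{HJL}, extending the linear theory of Jia and Stewart \cite{JS},
proved for positive definite $M$ that some Ritz value $\mu$ has error
$O(\theta^{1/(2m)})$. They showed that the Ritz vector converges under a
separation condition on the projected problem, and that it can be completely
wrong even for $\theta=0$. They therefore replaced it by a refined Ritz vector
\cite{Jia97}, with error $O(|\mu-\lambda|+\theta)$. These bounds say little when
$m$ grows as $\theta$ decreases: if $\theta=q^m$, then $\theta^{1/(2m)}$ is the
constant $\sqrt q$. Errors of order $\theta^{1/m}$ do occur, already for linear
problems \cite[Example~2]{Shao}. The theory has been extended to analytic
problems by Jia and Zheng \cite{JZ} and to invariant pairs by Jia and Liu
\cite{JL}. In both cases the convergence of Ritz vectors remains conditional.

Shao \cite{Shao} recently removed the conditions on the projected problem by
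making the residual orthogonal to a complex Gaussian test space instead of
$\cV$. For a simple eigenpair this gives errors $O(\theta)$ with high
probability. The projection is oblique, however, and the small problem is no
longer symmetric, definite or real. So one has had to choose between the
structure and the guarantee.

We show that both can be had. We apply the ordinary Rayleigh--Ritz method to a
larger subspace $\cW\supset\cV$, obtained as follows. Fix an integer $k\ge m$
with $m+3k\le n$.
\begin{enumerate}
\item Choose any subspace $\cZ\supset\cV$ of dimension $m+3k$.
\item Compute an orthonormal basis $[V,\,U]$ of a subspace
\begin{equation}\label{eq:U}
\cU\supseteq\cZ+M\cZ+D\cZ+K\cZ+M^H\cV+D^H\cV+K^H\cV,
\end{equation}
and put $N=\dim\cU$.
\item Draw an $(N-m)\times k$ Gaussian matrix $G$, and put
\begin{equation}\label{eq:W}
W=[V,\ UG],\qquad \cW=\spn\{W\}.
\end{equation}
\end{enumerate}
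We treat two cases together. In the \emph{complex case} there is no further
assumption and $G$ is complex. In the \emph{real case} $M$, $D$ and $K$ are real
symmetric, $\cZ$ has a real basis, and $V$, $U$ and $G$ are real. The natural
choice is equality in \eqref{eq:U}, and all orders of magnitude quoted in this
paper refer to it. Then $N\le7m+12k$, and the construction takes $O(k)$
matrix-vector products and $O(nk^2)$ further operations. It uses no shift, no
approximate eigenvalue and no linear solve with $\cQ$.

Our main result, Theorem~\ref{thm:main}, states that for $\theta$ below an
explicit threshold, and with any prescribed probability less than one, a simple
eigenpair is approximated by a Ritz pair from $\cW$ with error $O(\theta)$. The
constant grows at most like $m^2$ for $k=m$, and like $\sqrt m$ for $k=3m$. In
the real case the Ritz value has error $O(\theta^2)$. For a multiple
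eigenvalue, $\theta$ is measured from the span of the Jordan chains, and the
theorem gives the correct number of Ritz values, all with residuals
$O(\theta)$. Theorem~\ref{thm:all} shows that a single projected problem does
this for all sufficiently well approximated eigenvalues simultaneously, at the
price of a further polynomial factor in $m$.

Besides the structure and the multiple eigenvalues, there are two gains over
\cite[Theorem~2]{Shao}. The eigenvector bound there grows like $m$, and its
threshold and second order term may depend on $n$, whereas nothing here depends
on $n$. On the other hand, we solve a larger projected problem, and our bounds
contain higher powers of the condition number and of $1/\delta$.

The idea of stabilizing the extraction by randomness is Shao's. Adding vectors
to stabilize a Galerkin method is familiar from the supremizers of reduced
basis methods \cite{RV}, which rely on a saddle point structure. Shah
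\cite[Proposition~3.3]{Shah} bounded the smallest singular value of the
compression of a matrix to a uniformly distributed complex subspace. That
subspace contains no prescribed part, and the bound depends on $n$. Our
difficulty is that $W^H\cQ(z)W$ is quadratic in $G$ and has a fixed, possibly
singular, leading block. We overcome it by observing that the relevant blocks
of the Galerkin projector are logarithmic derivatives of a determinant that has
degree two in each row and each column of $G$. An anticoncentration inequality
of Kane \cite{Kane} then bounds them independently of the dimension.

In Section~\ref{sec:stab} we prove that Galerkin projection onto $\cW$ is
stable with high probability. In Section~\ref{sec:conv} we deduce the
convergence of Ritz values and Ritz vectors, and give examples showing that the
restriction $k\ge m$ and the symmetry assumption of the real case cannot be
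dropped. Section~\ref{sec:concl} contains our conclusions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\smin$ for the smallest singular value. The orthogonal
projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$, the orthogonal
complement of $\cV$ in $\mathcal S$ is $\mathcal S\ominus\cV$, and $e_j$ is the
$j$th coordinate vector. A real Gaussian matrix has independent standard normal
entries, and a complex one has independent real Gaussian real and imaginary
parts. The letters $c$ and $C$ denote positive absolute constants that may
change from line to line. An object is called \emph{fixed} if it does not depend
on $G$. The subspaces $\cV$, $\cZ$ and $\cU$ are always fixed.

\section{Stability of the projection onto the enlarged subspace}\label{sec:stab}

Let $T\in\mathbb C^{n\times n}$ be a fixed nonsingular matrix and
$\sigma=\smin(T)$. We call $T$ \emph{admissible} if
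\begin{equation}\label{eq:adm}
\|(I-P_\cU)TP_\cZ\|\le\sigma/2,\qquad \|P_\cV T(I-P_\cU)\|\le\sigma/2,
\end{equation}
and if, in the real case, there are complex matrices $S$ and $J$ with
\begin{equation}\label{eq:SJ}
T=SJ,\qquad S=S^T,\qquad J-I=P_\cV(J-I)P_\cV .
\end{equation}
By \eqref{eq:U}, $\cQ(z)$ is admissible whenever $z$ is not an eigenvalue. The
extra generality will be needed at the eigenvalues. From \eqref{eq:adm} we get
\begin{equation}\label{eq:low}
\|P_\cU Tu\|\ge\frac\sigma2\|u\|\quad(u\in\cZ),\qquad
\|P_\cU T^Hv\|\ge\frac\sigma2\|v\|\quad(v\in\cV).
\end{equation}
Put $\hT=W^HTW$ and, when $\hT$ is nonsingular,
\[
\Psi=W\hT^{-1}W^H,\qquad \Pi=\Psi T .
\]
The last two matrices depend on $\cW$ but not on its basis. The matrix $\Pi$ is
the Galerkin projector of $T$: the vector $\Pi u$ is the element of $\cW$ with
$T(u-\Pi u)\perp\cW$. Our aim is to bound $\Pi$ and $\Psi$.

We begin with two probabilistic lemmas. The first is a gradient form of
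\cite[Lemma~9]{Kane}. We repeat Kane's rotation argument, since we need complex
coefficients.

\begin{lemma}\label{lem:kane}
Let $p:\mathbb R^d\to\mathbb C$ be a nonzero polynomial of degree at most two,
and let $g\in\mathbb R^d$ be Gaussian. Then
$\Pr\{\|\nabla p(g)\|>t|p(g)|\}\le22/t$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume $t>22$, so that $\tau=\sqrt2\,t/3>2$. Let $h$ be an independent
copy of $g$, and put $\phi(s)=p(g\cos s+h\sin s)$. Almost surely
$e^{2is}\phi(s)$ is a nonzero polynomial in $e^{is}$ of some degree $l\le4$. If
$\xi_j=|\xi_j|e^{is_j}$ are its zeros, then
\[
\frac{\phi'(s)}{\phi(s)}=\frac i2\Bigl(l-4+\sum_{j=1}^l
\frac{e^{is}+\xi_j}{e^{is}-\xi_j}\Bigr),\qquad
\Bigl|\frac{e^{is}+\xi_j}{e^{is}-\xi_j}\Bigr|
\le\max\Bigl\{1,\Bigl|\cot\frac{s-s_j}2\Bigr|\Bigr\}.
\]
Hence $|\phi'(s)|>\tau|\phi(s)|$ forces $s$ to be within $4/\tau$ of some $s_j$,
modulo $2\pi$. This is a fraction at most $16/(\pi\tau)$ of $[0,2\pi]$. For every
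$s$, the pair $(\phi(s),\phi'(s))$ has the distribution of
$(p(g),h^T\nabla p(g))$. Averaging over $s$ gives
\[
\Pr\{|h^T\nabla p(g)|>\tau|p(g)|\}\le16/(\pi\tau).
\]
The real or the imaginary part of $\nabla p(g)$ has norm at least
$\|\nabla p(g)\|/\sqrt2$, and a standard normal variable exceeds $2/3$ in modulus
with probability more than $1/2$. So, given $g$, we have
$|h^T\nabla p(g)|\ge\frac{\sqrt2}3\|\nabla p(g)\|$ with probability at least
$1/2$. The probability in the lemma is therefore at most
$32/(\pi\tau)\le22/t$.
\end{proof}

The second lemma is standard in the complex case. In the real case the products
below are not Gaussian matrices, but the usual net argument still applies.

\begin{lemma}\label{lem:gauss}
Let $H_1$ and $H_2$ be fixed complex matrices with $N-m$ rows and with $3k$ and
$m$ orthonormal columns, respectively. Put $s_1=\smin(H_1^HG)$,
$s_2=\smin(G^HH_2)$ and $\tau=\delta^{-1/k}$, where $0<\delta<1$. Each of the
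inequalities
\[
\|G\|\le C\tau\sqrt N,\qquad s_1\ge c\tau^{-5}\sqrt k,\qquad s_2\ge c\delta/m
\]
holds with probability at least $1-\delta$. If $k\ge3m$, so does
$s_2\ge c\tau^{-5}\sqrt k$.
\end{lemma}

\begin{proof}
The norm of a real Gaussian $p\times q$ matrix exceeds $\sqrt p+\sqrt q+u$ with
probability at most $e^{-u^2/2}$ \cite[Theorem~II.13]{DS}. Since
$\ln(4/\delta)\le Ck\tau^2$, this gives the bound for $\|G\|$.

Let $\Gamma$ be $H_1^HG$, or $G^HH_2$ with $k\ge3m$. It is a $q\times l$ matrix
with $k\le q\le3k$ and $3l\le q$. The columns of $H_i$ lie in the span of at most
$6k$ real orthonormal vectors. Hence the same estimate gives
$\|\Gamma\|\le C_1\tau\sqrt k$ with probability at least $1-\delta/2$, where
$C_1\ge1$ is an absolute constant.

For a fixed unit vector $y\in\mathbb C^l$, regard $\Gamma y$ as a normally
distributed vector in $\mathbb R^{2q}$. We claim that its covariance matrix has
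$q$ eigenvalues not less than $1/4$. In the complex case it is the identity. For
$G^TH_2y$ in the real case, the real or the imaginary part of $H_2y$ has norm at
least $1/\sqrt2$, and the claim follows. For $H_1^HGy$, multiply $y$ by a
unimodular scalar so that its real and imaginary parts are orthogonal, with
norms $\alpha\ge\alpha'$. Then $Gy=\alpha g+i\alpha'g'$ with independent real
Gaussian $g,g'$ and $\alpha^2\ge1/2$. The covariance matrix of $H_1^Hg$ has the
same nonzero eigenvalues as
$\operatorname{Re}(H_1H_1^H)\succeq\frac12H_1H_1^H$, which proves the claim.

Projecting onto the corresponding $q$ directions and bounding the density, we
obtain $\Pr\{\|\Gamma y\|\le2\eta\sqrt k\}\le(C\eta)^q$ for $0<\eta<1$. The unit
sphere of $\mathbb C^l$ has a net of mesh $\eta/(C_1\tau)$ with at most
$(3C_1\tau/\eta)^{2q/3}$ points. Therefore
\[
\Pr\{\smin(\Gamma)\le\eta\sqrt k\}\le\delta/2+(C\tau^{2/3}\eta^{1/3})^q .
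\]
For $\eta=c\tau^{-5}$ with $c$ small, the last term is at most
$(2\tau)^{-q}\le\delta/2$.

Finally, for any $k\ge m$ let $\Gamma$ consist of the first $m$ rows of $G^HH_2$,
and let $d_j$ be the distance of its $j$th row from the span of the others. The
rows are independent. Conditioning on the other rows and multiplying by a unit
vector that they annihilate gives $\Pr\{d_j\le\eta\}\le C\eta$. Since
$s_2^{-2}\le\|\Gamma^{-1}\|_F^2=\sum_jd_j^{-2}$, we get
\[
\Pr\{s_2\le\eta\}\le\sum_{j=1}^m\mathbb E\min\{1,\eta^2/d_j^2\}\le Cm\eta .
\qedhere
\]
\end{proof}

Next we study $\hT$ as a function of $G$. With the $(m+k)\times k$ matrix
$L=[0,\,I_k]^T$, its differential is
\begin{equation}\label{eq:dT}
d\hT=L\,(dG)^HU^HTW+W^HTU\,(dG)\,L^T .
\end{equation}
In the real case, \eqref{eq:SJ} gives $JU=U$ and $JW=W\widehat J$ with the
nonsingular matrix $\widehat J=\operatorname{diag}(V^TJV,I_k)$. Thus
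\begin{equation}\label{eq:realfac}
TU=SU,\qquad TW=SW\widehat J,\qquad \hT=(W^TSW)\widehat J,\qquad
L^T\widehat J=L^T .
\end{equation}

\begin{lemma}\label{lem:nonsing}
If $T$ is admissible, then $\hT$ is nonsingular almost surely.
\end{lemma}

\begin{proof}
Consider three properties of $G$:
\begin{enumerate}
\item[(a)] $P_\cU TW$ has full column rank;
\item[(b)] $V^HTW$ has full row rank;
\item[(c)] $\hT$ has the largest rank that it attains for any $G$.
\end{enumerate}
By \eqref{eq:low}, (a) holds if $UG$ consists of $k$ independent vectors of
$\cZ\ominus\cV$. Also by \eqref{eq:low}, $V^HT[V,\,U]$ has rank $m\le k$, so (b)
holds if $G$ consists of suitable columns of the identity. Each property says
that some minor is nonzero, and the minors are polynomials in the real
coordinates of $G$. So all three hold almost surely.

Take such a $G$, and suppose that $\hT y=0$ and $\tilde y^H\hT=0$ with
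$y,\tilde y\ne0$. By (b), $L^T\tilde y\ne0$. By (c), the rank of $\hT$ is constant
near $G$, so $y$ extends to a differentiable family of null vectors.
Differentiating $\hT y=0$ and using \eqref{eq:dT}, we find for every $dG$ that
\[
0=\tilde y^H(d\hT)y=(L^T\tilde y)^H(dG)^HU^HTWy+\tilde y^HW^HTU(dG)L^Ty .
\]
In the complex case the first term is antilinear in $dG$ and the second is
linear, so both vanish. In the real case \eqref{eq:realfac} allows us to take for
$\tilde y$ the complex conjugate of $\widehat Jy$, and then the two terms are
equal. In both cases $U^HTWy=0$. Since $\hT y=0$ also gives $V^HTWy=0$, this
contradicts (a).
\end{proof}

The following lemma is the key step. Its bounds do not involve the condition
number of $T$.

\begin{lemma}\label{lem:key}
Let $T$ be admissible, let $h\in\cU$ and $f\in\cU\ominus\cV$ be fixed, and let
$t\ge1$. With probability at least $1-C/t$,
\begin{equation}\label{eq:key}
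\|(I-P_\cV)\Pi h\|\le2t\|G\|\,\|h\|,\qquad
\|P_\cU T\Psi f\|\le2(1+2t\|G\|)\|f\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $F=\det\hT$. Since $W=[V,\,U]\operatorname{diag}(I_m,G)$, the Cauchy--Binet
formula expresses $F$ as a sesquilinear form in the maximal minors of
$\operatorname{diag}(I_m,G)$. Each minor is affine in every row and in every
column of $G$. So $F$ has degree at most two in the real coordinates of any one
row, and of any one column, of $G$. By \eqref{eq:dT},
\[
\frac{dF}F=\operatorname{tr}\bigl((dG)^HY\bigr)+\operatorname{tr}(R\,dG),\qquad
Y=U^HTW\hT^{-1}L,\quad R=L^T\hT^{-1}W^HTU .
\]
In the real case $R=Y^T$ by \eqref{eq:realfac}. In both cases, therefore, the
real coordinates of the entry $G_{ij}$ contribute
\begin{equation}\label{eq:grad}
2\bigl(|Y_{ij}|^2+|R_{ji}|^2\bigr)
\end{equation}
to $\|\nabla F\|^2/|F|^2$. We shall apply Lemma~\ref{lem:kane} to entries in one
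row or one column, conditionally on all other entries. By
Lemma~\ref{lem:nonsing} and Fubini's theorem, the resulting polynomial is almost
surely nonzero.

As $\Pi$ is the identity on $\cV$, we may assume $h\perp\cV$. In the real case we
treat the real and imaginary parts of $h$ and $f$ separately, which accounts for
the factors $2$ in \eqref{eq:key}. A fixed unitary change of the basis $U$, real
in the real case, does not change the distribution of $G$. It thus suffices to
prove the first bound for $h=Ue_1$ and the second for $f=Ue_1$.

For the first bound, we have $(I-P_\cV)\Pi Ue_1=UGRe_1$. By \eqref{eq:grad} and
Lemma~\ref{lem:kane}, applied to the first row of $G$, we have $\|Re_1\|\le t$
with probability at least $1-22/t$.

For the second bound, multiply $G$ from the right by a unitary matrix, real in
the real case, that depends only on the first row and turns it into
$\gamma e_1^T$ with $\gamma\ge0$. This changes neither $\cW$ nor $\|G\|$ nor $F$.
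The other rows remain Gaussian and independent of $\gamma$. For the new $G$ we
have $W^Hf=\gamma Le_1$, and hence
\[
V^HT\Psi f=0,\qquad U^HT\Psi f=\gamma Ye_1 .
\]
Write $Ge_1=\binom\gamma g$ and $Ye_1=\binom\eta y$. By \eqref{eq:grad} and
Lemma~\ref{lem:kane}, applied to the entries of $g$, we have $\|y\|\le t$ with
probability at least $1-22/t$. The remaining entry $\eta$ is controlled by the
identity $G^HY=L^T\hT\hT^{-1}L=I_k$, which gives $\gamma\eta=1-g^Hy$.
Consequently
\[
\|\gamma Ye_1\|\le1+(\|g\|+\gamma)\|y\|\le1+2t\|G\| .\qedhere
\]
\end{proof}

For $0<\delta<1$ and a sufficiently large absolute constant $C_0\ge1$, define
\begin{equation}\label{eq:omega}
\omega=\omega(\delta)=
\begin{cases}
C_0N^{3/2}k^{-1}\delta^{-1-13/k},& k\ge3m,\\
C_0N^{3/2}k^{1/2}\delta^{-2-8/k},& m\le k<3m .
\end{cases}
\end{equation}
Then $\omega\ge1$. For fixed $\delta$ and equality in \eqref{eq:U}, we have
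$\omega=O(\sqrt m)$ if $k=3m$, and $\omega=O(m^2)$ if $k=m$.

\begin{theorem}\label{thm:stab}
Let $T$ be admissible, let $\kappa=\|T\|/\sigma$, and let $E$ be a fixed matrix
with $n$ rows. With probability at least $1-\delta$, the matrix $\hT$ is
nonsingular and
\begin{equation}\label{eq:stab}
\|(I-\Pi)E\|\le\omega\kappa^2\|(I-P_\cV)E\|_F,\qquad
\|\Psi\|\le\sqrt N\,\omega\kappa^2/\sigma .
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta=\max\{1,\|G\|\}$. We first show that, for suitable fixed $H_1$ and
$H_2$ in Lemma~\ref{lem:gauss},
\begin{align}
\|(I-P_\cV)u\|&\le\frac{2\beta}{\sigma s_1}\|P_\cU Tu\|\qquad(u\in\cW),
\label{eq:w}\\
\|v\|&\le\frac{2\beta}{\sigma s_2}\|P_\cW Tv\|\qquad(v\in\cV).\label{eq:v}
\end{align}
Let $H$ be an orthonormal basis of the orthogonal complement of $P_\cU T\cV$ in
$P_\cU T\cZ$. By \eqref{eq:low} it has $3k$ columns, and for $u\in\cZ\ominus\cV$,
\[
\|H^HTu\|=\min_{v\in\cV}\|P_\cU T(u-v)\|\ge\sigma\|u\|/2 .
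\]
Hence $H^HTU=AH_1^H$, where $H_1$ has $3k$ orthonormal columns and $A$ is square
with $\smin(A)\ge\sigma/2$. Since $H^HTV=0$, every $u=Vy_1+UGy_2\in\cW$ satisfies
\[
\|P_\cU Tu\|\ge\|AH_1^HGy_2\|\ge\sigma s_1\|y_2\|/2,
\]
which gives \eqref{eq:w}. Next choose $H_2$ so that its range contains that of
$U^HTV$. For $v\in\cV$, since $s_2\le\beta$,
\[
\|P_\cW Tv\|^2\ge\|V^HTv\|^2+\beta^{-2}\|G^HU^HTv\|^2
\ge(s_2/\beta)^2\|P_\cU Tv\|^2 .
\]
Together with \eqref{eq:low}, this gives \eqref{eq:v}.

Now let $e$ be a fixed unit vector. By \eqref{eq:low}, the map
$P_\cV T:\cU\to\cV$ has a right inverse of norm at most $2/\sigma$. By
\eqref{eq:adm}, there is therefore an $h'\in\cU$ with $\|h'\|\le1$ and
$P_\cV Th'=P_\cV T(I-P_\cU)e$. Put
\[
h=P_\cU e+h',\qquad f=P_\cU T(e-h).
\]
These vectors are fixed, with $h\in\cU$, $\|h\|\le2$, $f\in\cU\ominus\cV$ and
$\|f\|\le2\|T\|$. Since $\Psi=\Psi P_\cU$, we have $\Pi e=\Pi h+\Psi f$.

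Split $\Pi e=v+w$ with $v\in\cV$ and $w\perp\cV$. When \eqref{eq:key} holds, we
apply \eqref{eq:w} to $\Psi f$ and obtain
\[
\|w\|\le4t\beta+\frac{2\beta}{\sigma s_1}\cdot12t\beta\|T\|
\le\frac{28\,t\kappa\beta^2}{s_1}.
\]
The Galerkin condition reads $P_\cW Tv=P_\cW T(e-w)$, so \eqref{eq:v} gives
$\|v\|\le2\kappa\beta(1+\|w\|)/s_2$. Altogether,
\[
\|(I-\Pi)e\|\le Ct\kappa^2\beta^3/(s_1s_2).
\]
We take $t=1/\delta$ and use Lemma~\ref{lem:gauss}. With
$\omega_0=C\kappa^2\omega/C_0$, this shows that for every fixed vector $e$,
\begin{equation}\label{eq:vec}
\Pr\{\|(I-\Pi)e\|>\omega_0\|e\|\}\le C\delta .
\end{equation}

To pass to matrices, put $E_1=(I-P_\cV)E$, so that $(I-\Pi)E=(I-\Pi)E_1$. Let
$\xi$ be a complex Gaussian vector, independent of $G$ and scaled so that
$\mathbb E\,\xi\xi^H=I$. Given $G$, each of the inequalities
\[
\|(I-\Pi)E_1\xi\|\ge\tfrac12\|(I-\Pi)E_1\|,\qquad \|E_1\xi\|\le2\|E_1\|_F
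\]
fails with probability at most $1/4$. Hence \eqref{eq:vec}, with $e=E_1\xi$,
yields
\[
\Pr\{\|(I-\Pi)E\|>4\omega_0\|E_1\|_F\}\le2C\delta .
\]
We apply this to the given $E$ and also to $T^{-1}P_\cU$. Since
$\Psi=\Pi T^{-1}P_\cU$ and $\|T^{-1}P_\cU\|_F\le\sqrt N/\sigma$, the second
application gives $\|\Psi\|\le(1+4\omega_0)\sqrt N/\sigma$. Finally we divide
$\delta$ by a large absolute constant, which changes $\omega_0$ by a bounded
factor. This proves \eqref{eq:stab} for a suitable $C_0$.
\end{proof}

The first bound in \eqref{eq:stab} is a C\'ea lemma without coercivity. For a
fixed $z$ outside the spectrum and a fixed load $f$, it says that with
probability at least $1-\delta$ the Galerkin solution of $\cQ(z)u=f$ in $\cW$ is
within a factor $\omega\kappa^2$ of the best approximation from $\cV$. The
subspace $\cW$ does not depend on $z$. The next example shows that the order
$\sqrt m$ obtained for $k=3m$ cannot be improved for this construction.

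\begin{example}
Consider the complex case. Let $[V,Z_1,Z_2,Z_3]$ be unitary, each $Z_i$ having
$3k$ columns. Put $M=I$ and $D=0$, and define $K$ by
$K[V,Z_1,Z_2,Z_3]=[V,Z_2,Z_3,Z_1]$. Then $T=\cQ(0)$ has $\kappa=1$. For
$\cZ=\spn\{V,Z_1\}$ we have $U=[Z_1,Z_2]$ and $UG=Z_1G_1+Z_2G_2$.

Let $e=Z_1e_1$. The vector $d=Z_1^H(I-\Pi)e$ has the form $e_1-G_1y$, and the
Galerkin condition gives $G_2^Hd=0$. Given $G_1$, the line spanned by $d$ is thus
uniformly distributed in the $(k+1)$-dimensional space $\spn\{G_1,e_1\}$. Both
$d$ and $e_1$ have the same distance $\eta$ from $\spn\{G_1\}$. Hence
$\mathbb E(\eta^2/\|d\|^2)=1/(k+1)$ and $\mathbb E(1-\eta^2)=1/3$. By Markov's
inequality, with probability at least $1/4$,
\[
\|(I-\Pi)e\|\ge\|d\|\ge\sqrt{(k+1)/12}.
\]
\end{example}

\section{Convergence of Ritz values and Ritz vectors}\label{sec:conv}

Let $\lambda$ be a finite eigenvalue of \eqref{eq:qep} with algebraic
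multiplicity $a$. Recall that $u_0\ne0,u_1,\dots,u_{l-1}$ is a Jordan chain at
$\lambda$ if $\cQ(z)\sum_{j<l}u_j(z-\lambda)^{j-l}$ has no pole at $\lambda$. Let
$\cX$ be the span of all vectors of all Jordan chains, and let $\nu$ be the
length of the longest chain. Then $\dim\cX\le a$, and $\nu$ is the order of the
pole of $\cQ(z)^{-1}$ at $\lambda$ \cite{GLR}. We define $\theta\in[0,\pi/2]$ by
\[
\sin\theta=\|(I-P_\cV)P_\cX\| .
\]
For a simple eigenvalue, $a=\nu=1$ and $\theta$ is the angle between the
eigenvector and $\cV$. To fix a scale, choose any $\rho>0$ and put
\[
\zeta=\frac{z-\lambda}\rho,\qquad b=\max_{|\zeta|=1}\|\cQ(z)\| .
\]

Theorem~\ref{thm:stab} does not apply to the singular matrix $\cQ(\lambda)$. We
therefore divide out the eigenvalue, using the classical elementary factors of
Potapov \cite{Potapov}. What matters for us is that they act only on $\cX$.

\begin{lemma}\label{lem:fac}
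There are matrix polynomials $\tQ$ and $B$ such that $\cQ(z)=\tQ(z)B(z)$, the
matrix $\tQ(\lambda)$ is nonsingular, $B(z)$ is unitary for $|\zeta|=1$, and
\[
B(z)-I=P_\cX(B(z)-I)P_\cX,\qquad \det B(z)=\zeta^a .
\]
For $|\zeta|\le1$ they satisfy
\begin{equation}\label{eq:facb}
\|B(z)\|\le1,\quad \smin(B(z))\ge|\zeta|^\nu,\quad \|\tQ(z)\|\le b,\quad
\|\tQ(z)-\tQ(\lambda)\|\le2b|\zeta| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\cQ_0=\cQ$. For $j=1,\dots,a$, take a unit null vector $x_j$ of
$\cQ_{j-1}(\lambda)$, and put
\[
B_j(z)=I+(\zeta-1)x_jx_j^H,\qquad \cQ_j=\cQ_{j-1}B_j^{-1}.
\]
Then $\cQ_j$ is a polynomial with determinant $\zeta^{-j}\det\cQ$. So the null
vectors exist, $\tQ=\cQ_a$ is nonsingular at $\lambda$, and $\cQ=\tQ B$ with
$B=B_a\cdots B_1$.

The function $\phi=\zeta^{-1}B_1^{-1}\cdots B_{j-1}^{-1}x_j$ is a polynomial in
$1/\zeta$ without constant term, and $\cQ\phi=\cQ_{j-1}x_j/\zeta$ has no pole.
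The coefficients of $\phi$ therefore lie in $\cX$. Setting $\zeta=1$ shows that
$x_j\in\cX$, so $B$ has the stated form.

For $|\zeta|=1$ each $B_j$ is unitary, and hence $\|\tQ(z)\|\le b$ there. The
inverse $B^{-1}=\cQ^{-1}\tQ$ has its only pole at $\lambda$, of order at most
$\nu$. Now \eqref{eq:facb} follows from the maximum principle, applied to $B$,
$\zeta^\nu B^{-1}$, $\tQ$ and $(\tQ-\tQ(\lambda))/\zeta$.
\end{proof}

From now on we put
\[
\kappa=b\,\|\tQ(\lambda)^{-1}\|\ge1 .
\]
This condition number does not involve the subspace. For a simple eigenvalue
with unit eigenvector $x$, we have
$\tQ(\lambda)=\cQ(\lambda)+\rho\cQ'(\lambda)xx^H$. This is the Jacobian of
\eqref{eq:qep} with respect to $\zeta$ and to changes of $x$ orthogonal to $x$.

The next lemma is deterministic. It is a quantitative instance of the principle
that stability and consistency imply spectral convergence; see \cite{Karma} for
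the asymptotic theory.

\begin{lemma}\label{lem:det}
Let $0<r\le1$ and $0\le\eps<r^\nu$. Suppose that for all $|\zeta|\le r$ the matrix
$W^H\tQ(z)W$ is nonsingular, and that the Galerkin projector $\Pi(z)$ of $\tQ(z)$
satisfies $\|(I-\Pi(z))P_\cX\|\le\eps/2$. Then $\det W^H\cQ(z)W$ has exactly $a$
zeros in $|\zeta|\le r$, counted with multiplicity. Every Ritz pair
$(\mu,\tilde x)$ with $\mu$ in this disc satisfies $\|B(\mu)\tilde x\|\le\eps$.
\end{lemma}

\begin{proof}
Let $X$ be an orthonormal basis of $\cX$, and write $B=I+X(B_0-I)X^H$ with
$B_0=X^HBX$. The identity $\det(I+A_1A_2)=\det(I+A_2A_1)$ gives
\[
\frac{\det W^H\cQ W}{\det W^H\tQ W}=\det\bigl(I+(B_0-I)X^H\Pi X\bigr)
=\det\bigl(B_0-(B_0-I)X^H(I-\Pi)X\bigr).
\]
On $|\zeta|=r$, the matrix subtracted from $B_0$ has norm at most
$\eps<r^\nu\le\smin(B_0)$. Scaling it down to zero never produces a zero of the
determinant on this circle. By the argument principle, the number of zeros in
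the disc equals that of $\det B_0=\zeta^a$.

A Ritz pair satisfies $W^H\tQ(\mu)B(\mu)\tilde x=0$, that is,
$\Pi(\mu)B(\mu)\tilde x=0$. Since $(I-\Pi(\mu))\tilde x=0$, we obtain
\[
B(\mu)\tilde x=(I-\Pi(\mu))B(\mu)\tilde x=(I-\Pi(\mu))P_\cX(B(\mu)-I)\tilde x ,
\]
and the right-hand side has norm at most $\eps$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:qep} be regular, and let $\cW$ be given by \eqref{eq:W} with
$k\ge m$ and $m+3k\le n$, in the complex or the real case. Let $0<\delta<1$, let
$\omega$ be given by \eqref{eq:omega}, and put
\[
\eps=4\sqrt a\,\omega\kappa^2\sin\theta,\qquad
r=\frac1{8\sqrt N\,\omega\kappa^3}.
\]
Assume that
\begin{equation}\label{eq:thr}
\eps<r^\nu .
\end{equation}
Then, with probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item[(i)] The projected QEP is regular. Exactly $a$ Ritz values with respect to
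$\cW$, counted with multiplicity, lie in the disc $|z-\lambda|\le\rho r$.
\item[(ii)] Every Ritz pair $(\mu,\tilde x)$ with $\mu$ in this disc satisfies
\begin{equation}\label{eq:main}
|\mu-\lambda|\le\rho\,\eps^{1/\nu},\qquad \sin\angle(\tilde x,\cX)\le\eps,\qquad
\|\cQ(\mu)\tilde x\|\le b\,\eps .
\end{equation}
\item[(iii)] If $\lambda$ is simple and $\theta_*$ is the angle between its left
eigenvector and $\cV$, then moreover
\begin{equation}\label{eq:quad}
|\mu-\lambda|\le2\rho\kappa\,\eps\sin\theta_* .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
From \eqref{eq:thr} we get
$\theta\le\frac\pi2\sin\theta\le\eps<r\le1/(8\kappa)$. In particular, $P_\cV\cX$
has the same dimension as $\cX$. Rotating each principal vector of $P_\cV\cX$
into its partner in $\cX$ gives a unitary matrix $\Omega$, the direct rotation
\cite{DK}, with
\[
\Omega^H\cX=P_\cV\cX\subseteq\cV,\qquad \|\Omega-I\|=2\sin(\theta/2)\le\theta .
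\]
Define $T(z)=\Omega^T\tQ(z)\Omega$. For $z\ne\lambda$ we have $T(z)=S(z)J(z)$ with
\[
S(z)=\Omega^T\cQ(z)\Omega,\qquad J(z)=\Omega^HB(z)^{-1}\Omega .
\]
By Lemma~\ref{lem:fac}, $J-I=P_\cV(J-I)P_\cV$. In the real case $S$ is symmetric,
so \eqref{eq:SJ} holds.

To check \eqref{eq:adm}, note that $J$ commutes with $P_\cZ$ and that
$J(I-P_\cU)=I-P_\cU$. By \eqref{eq:U},
\[
(I-P_\cU)TP_\cZ=(I-P_\cU)(S-\cQ)P_\cZ J,\qquad
P_\cV T(I-P_\cU)=P_\cV(S-\cQ)(I-P_\cU).
\]
On $|\zeta|=1$, the matrix $J$ is unitary and $\|S-\cQ\|\le2b\theta$. The
left-hand sides are polynomials in $z$, so their norms are at most $2b\theta$ in
the whole disc $|\zeta|\le1$. Since $\smin(T(\lambda))=b/\kappa>4b\theta$, the
matrix $T(z)$ is admissible for all $z\ne\lambda$ close enough to $\lambda$.

Choose a fixed sequence of such points $z_j\to\lambda$, and apply
Theorem~\ref{thm:stab} to $T(z_j)$ with $E=P_\cX$. For each $j$, the bounds
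\eqref{eq:stab} hold with probability at least $1-\delta$. By Fatou's lemma, with
probability at least $1-\delta$ they hold for infinitely many $j$. From now on we
assume that this event occurs, and we let $j\to\infty$ along these indices. The
second bound in \eqref{eq:stab} shows that $W^HT(\lambda)W$ is nonsingular. Since
$\|(I-P_\cV)P_\cX\|_F\le\sqrt a\sin\theta$, the matrices $\Psi$ and $\Pi$ of
$T(\lambda)$ satisfy
\[
\|(I-\Pi)P_\cX\|\le\frac\eps4,\qquad
\|\Psi\|\le\frac{\sqrt N\,\omega\kappa^3}b=\frac1{8br}.
\]

For $|\zeta|\le r$ put $\Delta=\tQ(z)-T(\lambda)$. By \eqref{eq:facb},
$\|\Delta\|\le2br+2b\theta\le4br$, and so $\|\Psi\Delta\|\le1/2$. Hence
$W^H\tQ(z)W$ is nonsingular, and the Galerkin projector of $\tQ(z)$ is
$\Pi(z)=(I+\Psi\Delta)^{-1}\Psi\tQ(z)$. It follows that
\[
I-\Pi(z)=(I+\Psi\Delta)^{-1}(I-\Pi),\qquad \|(I-\Pi(z))P_\cX\|\le\eps/2 .
\]
Lemma~\ref{lem:det} now gives (i), and also $\|B(\mu)\tilde x\|\le\eps$ for the
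Ritz pairs in (ii). The first and third bounds in \eqref{eq:main} follow from
\eqref{eq:facb}. The second follows from
$(I-P_\cX)\tilde x=(I-P_\cX)B(\mu)\tilde x$.

For (iii), let $x$ and $y$ be unit right and left eigenvectors, and put
$\zeta=(\mu-\lambda)/\rho$, so that $B(\mu)=I+(\zeta-1)xx^H$. From
$y^H\tQ(\lambda)(I-xx^H)=0$ we get $y^H\tQ(\lambda)=\gamma x^H$ with
$|\gamma|\ge b/\kappa$. Therefore
\[
y^H\cQ(\mu)\tilde x=\gamma\zeta\,x^H\tilde x
+y^H\bigl(\tQ(\mu)-\tQ(\lambda)\bigr)B(\mu)\tilde x .
\]
Since $\eps<1/(8\kappa)$, this gives
\[
|y^H\cQ(\mu)\tilde x|\ge|\zeta|\Bigl(\frac b\kappa\sqrt{1-\eps^2}-2b\eps\Bigr)
\ge\frac{b|\zeta|}{2\kappa}.
\]
On the other hand, $\cQ(\mu)\tilde x\perp\cV$, so
$|y^H\cQ(\mu)\tilde x|\le b\eps\sin\theta_*$. This proves \eqref{eq:quad}.
\end{proof}

For a simple eigenvalue, $k=3m$ and a fixed $\delta$, the theorem reads
\[
\sin\angle(\tilde x,x)=O(\kappa^2\sqrt m\,\sin\theta),
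\]
and \eqref{eq:thr} asks that $\kappa^5m^{3/2}\sin\theta$ be below a constant. The
given subspace enters only through $m$ and $\theta$, so the separation condition
of \cite{HJL} has disappeared. Because the dependence on $m$ is polynomial,
geometric decay of $\theta$ with $m$ gives error bounds that decay with the same
ratio. In the real case the left eigenvector is $\bar x$ and $\cV$ is real. Then
$\theta_*=\theta$, and \eqref{eq:quad} gives quadratic convergence, also for
nonreal $\lambda$. The same is true in the complex case whenever $\cQ(\lambda)$
is Hermitian.

Up to this point we have used only the analyticity of $\cQ$, the inclusions
$\cQ(z)\cZ\subseteq\cU$ and $\cQ(z)^H\cV\subseteq\cU$, and symmetry in the real
case. So Theorem~\ref{thm:main} holds, with the same proof, for a regular problem
$\sum_if_i(z)A_i$ with $f_i$ analytic on the closed disc $|\zeta|\le1$, if the
matrices $A_i$ take the place of $M$, $D$ and $K$.

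The enlargement does not depend on $\lambda$. The next theorem shows that one
draw of $G$ serves the whole spectrum, although the number of eigenvalues grows
with $n$.

\begin{theorem}\label{thm:all}
In the setting of Theorem~\ref{thm:main}, choose a radius $\rho$ for each finite
eigenvalue, and replace $\omega(\delta)$ by $\omega(\delta')$ with
$\delta'=\delta/(4m+4k)$. With probability at least $1-\delta$, statements
(i)--(iii) hold simultaneously for all eigenvalues that satisfy \eqref{eq:thr}.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the set of these eigenvalues; it does not depend on $G$. For
$\lambda\in\Lambda$, the last bound in \eqref{eq:facb} shows that $\tQ(z)$ is
nonsingular for $|\zeta|<1/(2\kappa)$. So every other eigenvalue has distance at
least $4\rho r$ from $\lambda$, and the discs in (i) are pairwise disjoint.

A regular projected QEP has at most $2(m+k)$ finite eigenvalues. Hence, for every
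$G$, statement (i) holds for at most $2(m+k)$ members of $\Lambda$. Taking
expectations and using Theorem~\ref{thm:main}, we get
$(1-\delta')|\Lambda|\le2(m+k)$, and thus $|\Lambda|\le4(m+k)$. The union bound
over $\Lambda$ completes the proof.
\end{proof}

For $k=3m$ and fixed $\delta$ we have $\omega(\delta')=O(m^{3/2})$. We close this
section with two examples on the assumptions. The first concerns the number of
added vectors. Like the example in \cite{HJL}, it starts from a subspace on which
the projection of $\cQ(\lambda)$ vanishes.

\begin{example}
Let $m\ge2$, $n\ge4m$ and $\cV=\spn\{e_1,\dots,e_m\}$. Let $A$ be the real
symmetric matrix that annihilates $e_1$, interchanges $e_j$ and $e_{m+j}$ for
$2\le j\le m$, and fixes the other coordinate vectors. The matrices
\[
M=I,\qquad D=3I-A,\qquad K=2I
\]
are positive definite. We have $\cQ(-1)=A$ and $\cQ'(-1)e_1=e_1$, so $(-1,e_1)$
is a simple eigenpair, with $\theta=0$.

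Suppose that at most $m-2$ vectors are added to $\cV$, in any way. Since
$A\cV\perp\cV$, there is a unit vector $v\in\spn\{e_2,\dots,e_m\}$ such that $Av$
is orthogonal to the enlarged subspace. Then $(-1,v)$ is a Ritz pair whose vector
is orthogonal to the eigenvector. In contrast, add $m$ real vectors by
\eqref{eq:W}. Theorem~\ref{thm:main} applies with $\eps=0$ for every $\delta$, so
almost surely $-1$ is a simple Ritz value with Ritz vector $e_1$.

For general coefficients even $m-1$ vectors do not suffice. Let $A$ now be the
permutation matrix that interchanges $e_j$ and $e_{m+j}$ for $1\le j\le m$, and
put
\[
M=I,\qquad D=Ae_1e_1^T,\qquad K=A-D .
\]
Then $(0,e_1)$ is an eigenpair, and for $\rho=1$ we have $\tQ(0)=A$, so it is
simple. Let $W=[V,\,W']$ be any orthonormal matrix with fewer than $2m$ columns.
The matrix $W^HAW$ has a zero leading block of order $m$ and is therefore
singular. Thus
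\[
\det W^H\cQ(z)W=z\det W^H\tQ(z)W
\]
has a multiple zero at $0$. Statement (i) of Theorem~\ref{thm:main} fails for
every enlargement with $k<m$.
\end{example}

The second example shows why symmetry is assumed in the real case. That skew
matrices obstruct real random compressions was also noted in \cite{Shah}.

\begin{example}
Let $n$ be odd, let $M=K=I$, and let $D$ be real and skew-symmetric with a
one-dimensional null space, spanned by the real unit vector $x$. Then
$\cQ(i)=iD$ and $x^T\cQ'(i)x=2i$, so $(i,x)$ is a simple eigenpair. Let $W$ be a
real basis of any subspace of even dimension that contains $x$. The singular
skew-symmetric matrix $W^TDW$ has a null space of dimension at least two, so the
Ritz vector is not determined. Real vectors therefore fail for this gyroscopic
problem, both for $k=m$ and for $k=3m$. The complex case of
Theorem~\ref{thm:main} does apply, and it keeps the projections of $M$ and $K$
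positive definite and that of $D$ skew-Hermitian.
\end{example}

\section{Conclusions}\label{sec:concl}

The possible non-convergence of Ritz vectors can be removed without leaving the
Rayleigh--Ritz method, and hence without losing the symmetry or definiteness of
the QEP. It suffices to add $m$ random vectors to a subspace of dimension $m$,
and in the worst case this many are needed. Once the angle is below a threshold
that does not depend on the order of the problem, the Ritz pairs near an
eigenvalue are, with high probability, correct in number and have residuals
proportional to the angle. One enlargement serves all such eigenvalues at once.

Our analysis assumes exact arithmetic, and we report no numerical experiments.
We have not optimized the absolute constants or the dimension of $\cZ$. We do not
know whether the factor $\kappa^2$ in the error bounds can be replaced by
$\kappa$, or how best to enlarge the subspace in real arithmetic when the
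coefficients are real but not symmetric.

\end{document}
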